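# The Evaluation Complexity of Systems of Monotone Inclusions with Prescribed Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional systems of monotone inclusions coupled by jointly monotone operators $B_i$ with Lipschitz constants $\mu_i$. For every choice of the constants and the dimensions, we determine up to logarithmic factors how many evaluations of $(B_1,\dots,B_m)$ a deterministic method needs to reach gap $\varepsilon$ on a ball of radius $R$, all other operations being free. For scalar unknowns and $\mu_1\ge\dots\ge\mu_m$ the answer is $\min_k\{k+t\beta_k\}$, where $t=R^2/\varepsilon$ and $\beta_k^2=\sum_{i>k}\mu_i^2$. For scalar unknowns and affine couplings it is $\min_k\{k+(t\beta_k)^{2/3}\}$. Thus nonlinear systems can be polynomially harder than all affine systems with the same constants. The upper bounds combine splitting steps with cuts through Gaussian centroids. The nonlinear lower bound uses a monotone operator built from an ordered entropy.

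*2020 Mathematics Subject Classification:* 47H05, 65K15, 90C25, 90C60.

*Key words and phrases:* Coupled systems, Forward-backward-forward algorithm, Monotone inclusion, Center of gravity method, Oracle complexity.

## 1. Introduction and Problem Formulation

Systems of coupled monotone inclusions are usually solved by applying a splitting method in a product space. Attouch, Briceño-Arias and Combettes [1] did so for cocoercive couplings. Boţ, Csetnek and Nagy [3] allowed jointly monotone couplings whose $i$-th component is $\mu_i$-Lipschitz continuous, and used Tseng's forward-backward-forward method [20]. In their step size the constants $\mu_i$ appear only through
$$\beta=\Big(\sum_{i=1}^m\mu_i^2\Big)^{1/2}.$$

We ask whether this compression loses anything: what does the whole list $\mu_1,\dots,\mu_m$ say about the cost of solving the system? There are two reasons to expect a loss. A few large constants should not slow down all the inclusions. Moreover, for scalar unknowns $\beta$ bounds the Frobenius norm of the Jacobian, and such bounds lead to faster methods for bilinear games [10, 11]. We show that the first gain is available for all couplings, whereas the second is available for affine couplings and fails in general.

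We work in the following setting.

**Problem 1.1.** For $i=1,\dots,m$ let $\mathcal H_i$ be a real Hilbert space of finite dimension $d_i\ge1$, and put $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_m$. Let $M_i:\mathcal H_i\to2^{\mathcal H_i}$ be maximally monotone and let $B_i:\mathcal H\to\mathcal H_i$ be $\mu_i$-Lipschitz continuous with $\mu_i>0$. Suppose that $B=(B_1,\dots,B_m)$ is monotone. The problem is to
$$\text{find }\bar x\in\mathcal H\text{ such that }0\in M_i\bar x_i+B_i(\bar x),\quad i=1,\dots,m.\tag{1.1}$$
We assume that there is a solution of norm at most $R$.

With $M=M_1\times\dots\times M_m$, accuracy is measured by the restricted gap
$$\operatorname{Gap}(x)=\sup\{\langle w\,|\,x-u\rangle:\ \|u\|\le R,\ w\in Mu+Bu\}.$$
A *method* knows $M$, the constants $\mu_i$, $R$ and $\varepsilon>0$. It evaluates $B$ at adaptively chosen points of $\mathcal H$ and then returns a point. Methods are deterministic, and only evaluations of $B$ are counted. The finite-dimensional systems of [3] are therefore covered: take for $M_i$ a maximally monotone extension of $L_i^*(A_i\Box C_i)L_i$, which keeps the solutions and can only increase the gap.

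Let $\mathcal C$ be the least number of evaluations with which some method guarantees $\operatorname{Gap}\le\varepsilon$ on all instances with the given $\mu_i$, $d_i$ and $R$. Let $\mathcal C_{\rm aff}$ be the same quantity for affine $B$.

Put $t=R^2/\varepsilon$ and $d=\sum_id_i$. List each number $\mu_i/\sqrt{d_i}$ with multiplicity $d_i$, and order the list as $\nu_1\ge\dots\ge\nu_d$. Set $\beta_k=(\sum_{j>k}\nu_j^2)^{1/2}$, so that $\beta_0=\beta$, and
$$K=\min_{0\le k\le d}\{k+t\beta_k\},\qquad K_{\rm aff}=\min_{0\le k\le d}\{k+(t\beta_k)^{2/3}\},\qquad\omega=\ln(e+\beta^2t^2).$$
Finally, let $D$ be the smallest positive integer with
$$\sum_{i=1}^md_i\ln\Big(1+\frac{t^2\mu_i^2}{d_iD}\Big)\le D.\tag{1.2}$$
We prove, with $c=10^{-5}$, that
$$\frac{cK}{\ln(e+K)}-1\ \le\ \mathcal C\ \le\ 8D\ \le\ 8(1+\omega K),\tag{1.3}$$
and, if all $d_i=1$, that
$$cK_{\rm aff}-1\ \le\ \mathcal C_{\rm aff}\ \le\ 23(1+\omega K_{\rm aff}).\tag{1.4}$$

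Two upper bounds for $\mathcal C$ are classical. Tseng's method needs $O(1+\beta t)$ evaluations [15], and cutting plane methods need $d$ times a logarithm [17]. Up to logarithms, these are the cases $k=0$ and $k=d$ of (1.3). Intermediate values of $k$ can be polynomially better than both. For scalar unknowns, $\mu_i=1/i$ and $m\ge t\ge1$, both classical bounds are at least of order $t$, while $D=O(t^{2/3})$.

Block-coordinate methods also profit from unequal constants, but their bounds are linear in $t$; see Diakonikolas [4] and the references there. Saddle problems with one low-dimensional block have been treated by nesting two methods, which multiplies their costs. Fomin and Gasnikov [5] improve on such schemes under assumptions different from ours. In (1.3) the two costs are added. Deep cuts and centers of gravity for monotone operators also appear in Loginov et al. [13], who study mismatched geometries.

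The exponent $2/3$ in (1.4), and the idea of learning a matrix in Frobenius norm, come from Karmarkar, O'Carroll and Sidford [10, 11]. Online learning of the Jacobian inside an extragradient method is due to Jiang and Mokhtari [9]. What we add in the affine case is the dependence on the whole list of constants.

The classical lower bounds for monotone Lipschitz problems use affine operators [16]. By (1.4), such operators cannot give the lower bound in (1.3). Our instance resembles the smoothed maxima of Guzmán and Nemirovski [8] in that it is governed by a probability vector. Their instances are gradients, for which accelerated methods reduce the objective error at a faster rate, so a different construction is required. To our knowledge, both the upper and the lower bound in (1.3) are new.

Section 2 collects the tools. Section 3 presents the algorithms, Section 4 proves the lower bounds, and Section 5 gives applications.

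## 2. Notations and Preliminaries

We use the terminology of [2]. The resolvent of a maximally monotone operator $A$ is $J_A=(\mathrm{Id}+A)^{-1}$. On $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ the $\ell_1$-norm. The Frobenius norm is $\|\cdot\|_F$.

Given $\gamma_1,\dots,\gamma_m>0$, let $\Gamma$ be the operator on $\mathcal H$ that multiplies the $i$-th block by $\gamma_i$. We write $\|x\|_\Gamma^2=\langle\Gamma x\,|\,x\rangle$, and similarly for $\Gamma^{-1}$.

We need three facts about probability measures on Euclidean spaces.

**(P1)** *Grünbaum's inequality* ([7]; see [14] for this form). For a log-concave probability density, every closed half-space containing the centroid has probability at least $1/e$.

**(P2)** *Šidák's inequality* [18]. If $(X_1,\dots,X_J)$ is a centered Gaussian vector and $a_j>0$, then
$$\mathbb P(|X_j|\le a_j\text{ for all }j)\ge\prod_j\mathbb P(|X_j|\le a_j).$$

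**(P3)** If $P$ is the centered Gaussian measure with covariance $s^2\mathrm{Id}$ and $S=-S$ is a Borel set, then
$$P(u+S)=e^{-\|u\|^2/(2s^2)}\int_S\cosh\big(\langle u\,|\,\xi\rangle/s^2\big)\,dP(\xi)\ \ge\ e^{-\|u\|^2/(2s^2)}P(S).$$

## 3. The Splitting Algorithm

Fix $\gamma>0$ and step sizes $\gamma_i\in\,]0,\gamma]$. We call a pair $(p,g)$ *admissible for* $z\in\mathcal H$ if
$$g\in Mp+Bp\quad\text{and}\quad\|g-\Gamma^{-1}(z-p)\|_\Gamma\le\|z-p\|_{\Gamma^{-1}}.\tag{3.1}$$
This is a relative error criterion of the type introduced by Solodov and Svaiter [19]. Expanding the square gives
$$\langle g\,|\,z-p\rangle\ge\tfrac12\|g\|_\Gamma^2.\tag{3.2}$$

Tseng's method would now move $z$ along $-\Gamma g$, so small step sizes would slow it down proportionally. We use $g$ instead to cut a Gaussian measure, and small step sizes then cost only their logarithms. The output rule is an accuracy certificate in the sense of [17].

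**Algorithm 3.1.** Let $J\ge1$ be an integer. Let $P$ be the centered Gaussian measure on $\mathcal H$ with covariance $(\gamma\varepsilon/2)\mathrm{Id}$, and put $Q_0=\mathcal H$. For $j=1,\dots,J$:

1. Let $z_j$ be the centroid of $P$ conditioned on $Q_{j-1}$.
2. Find a pair $(p_j,g_j)$ admissible for $z_j$. If $g_j=0$, return $p_j$.
3. Put $Q_j=\{x\in Q_{j-1}:\langle g_j\,|\,x-z_j\rangle\le0\}$.

Finally, choose a probability vector $\alpha\in\mathbb R^J$ that minimizes
$$\Phi(\alpha)=\max_{\|u\|\le R}\sum_j\alpha_j\langle g_j\,|\,p_j-u\rangle,$$
and return $\hat x=\sum_j\alpha_jp_j$.

If $g_j=0$, then $p_j$ solves (1.1) and has gap at most zero. We disregard this case from now on. By (P1), every $Q_j$ has positive measure, so the centroids exist.

**Lemma 3.1.** *If*
$$\frac25J\ \ge\ \frac t\gamma+\frac12\sum_{i=1}^md_i\ln\frac\gamma{\gamma_i},\tag{3.3}$$
*then $\operatorname{Gap}(\hat x)\le\Phi(\alpha)\le\varepsilon$.*

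*Proof.* For $w\in Mu+Bu$, monotonicity gives $\langle w\,|\,p_j-u\rangle\le\langle g_j\,|\,p_j-u\rangle$. This proves the first inequality.

Suppose that $\Phi(\alpha)>\varepsilon$. By the minimax theorem there is $u$ with $\|u\|\le R$ and $\langle g_j\,|\,p_j-u\rangle\ge\varepsilon$ for all $j$. Adding (3.2), we get
$$\langle g_j\,|\,z_j-u\rangle\ge\varepsilon+\tfrac12\|g_j\|_\Gamma^2\ge\sqrt{2\varepsilon}\,\|g_j\|_\Gamma.$$
Hence $u+S\subseteq Q_J$, where
$$S=\{\xi:\ |\langle g_j\,|\,\xi\rangle|\le\sqrt{2\varepsilon}\,\|g_j\|_\Gamma,\ j=1,\dots,J\}.$$

Let $P'$ be the centered Gaussian measure with covariance $(\varepsilon/2)\Gamma$. Under $P'$, each constraint defining $S$ allows two standard deviations. Therefore (P2) gives $P'(S)\ge0.95^J$. Since $\gamma_i\le\gamma$, the density of $P$ is everywhere at least $\prod_i(\gamma_i/\gamma)^{d_i/2}$ times that of $P'$. Using (P3), $R^2/(\gamma\varepsilon)=t/\gamma$ and (3.3), we obtain
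$$P(Q_J)\ge e^{-t/\gamma}\prod_i(\gamma_i/\gamma)^{d_i/2}\,0.95^J\ge\big(0.95\,e^{-2/5}\big)^J>0.636^J.$$
On the other hand, every cut passes through the current centroid, so (P1) gives $P(Q_J)\le(1-1/e)^J<0.633^J$. This is a contradiction. ∎

### 3.1. General couplings

**Theorem 3.1.** *In the setting of Problem 1.1, choose*
$$\gamma=\frac tD,\qquad\gamma_i=\gamma\Big(1+\frac{t^2\mu_i^2}{d_iD}\Big)^{-1},\qquad J=4D.$$
*Carry out Step 2 of Algorithm 3.1, for $z=z_j$, by setting*
$$p_i=J_{\gamma_iM_i}\big(z_i-\gamma_iB_i(z)\big),\qquad g_i=\frac{z_i-p_i}{\gamma_i}+B_i(p)-B_i(z),\qquad i=1,\dots,m.$$
*Then $\operatorname{Gap}(\hat x)\le\varepsilon$ after at most $8D$ evaluations of $B$. Moreover, $D\le\lceil\beta t\rceil$ and $D\le1+\omega K$.*

*Proof.* Put $a_i=t^2\mu_i^2/(d_iD)$. From $a/(1+a)\le\ln(1+a)$ and (1.2) we get
$$\gamma\sum_i\gamma_i\mu_i^2=\frac1D\sum_i\frac{d_ia_i}{1+a_i}\le1.$$
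Consequently,
$$\|Bp-Bz\|_\Gamma^2\le\sum_i\gamma_i\mu_i^2\|z-p\|^2\le\frac1\gamma\|z-p\|^2\le\|z-p\|_{\Gamma^{-1}}^2.$$
The definition of the resolvent gives $g\in Mp+Bp$, so $(p,g)$ is admissible. By (1.2), the right-hand side of (3.3) is at most $3D/2\le2J/5$. Lemma 3.1 applies, and each iteration evaluates $B$ twice.

For the last assertion, fix $k$ and an integer $n\ge\max\{1,k\omega+t\beta_k\}$. Then
$$\sum_{j=1}^d\ln\Big(1+\frac{t^2\nu_j^2}n\Big)\le k\omega+\frac{t^2\beta_k^2}n\le k\omega+t\beta_k\le n,$$
so $D\le n$. Take first $k=0$, and then a minimizer in the definition of $K$, noting that $\omega\ge1$. ∎

### 3.2. Affine couplings

Now let all $d_i=1$, let $\mu_1\ge\dots\ge\mu_m$, and let $Bx=Ax+b$. Fix $k\in\{0,\dots,m\}$. Let $\Pi$ be the projection onto the last $m-k$ coordinates and put $A'=\Pi A\Pi$. The $i$-th row of $A$ has norm at most $\mu_i$, so $\|A\|\le\beta$ and $\|A'\|_F\le\beta_k$. Moreover, $A'$ belongs to the closed convex cone
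$$\mathcal X=\{X:\ X=\Pi X\Pi,\ X+X^T\succeq0\}.$$
Following [9, 10], we learn a model of $A'$ from the steps that fail.

**Algorithm 3.2.** Put $n=\max\{1,\lceil(t\beta_k)^{2/3}\rceil\}$ and $\gamma=t/n$. Let $\gamma_i=\gamma/(1+16\gamma^2\beta^2)$ for $i\le k$ and $\gamma_i=\gamma$ for $i>k$. Run Algorithm 3.1 with $J=\lceil\frac52n+5k\omega\rceil$. Maintain throughout a matrix $X\in\mathcal X$, initially zero, and carry out Step 2, for $z=z_j$, as follows.

(a) Let $p$ be the unique solution of the strongly monotone inclusion
$$0\in\Gamma^{-1}(p-z)+Mp+Bz+X(p-z),$$
and put $h=p-z$.

(b) Compute $r=(A'-X)h=\Pi\big(B(z+\Pi h)-Bz\big)-Xh$.

(c) If $\|r\|\le\|\Pi h\|/(2\gamma)$, accept $p$ and $g=-\Gamma^{-1}h+Bp-Bz-Xh$. Otherwise, replace $X$ by the Frobenius projection of $X+r(\Pi h)^T/\|\Pi h\|^2$ onto $\mathcal X$, and return to (a).

**Theorem 3.2.** *For scalar unknowns and affine $B$, Algorithm 3.2 returns a point with gap at most $\varepsilon$ after at most*
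$$23\big(1+k\omega+(t\beta_k)^{2/3}\big)$$
*evaluations of $B$. In particular, the upper bound in (1.4) holds.*

*Proof.* For an accepted pair we have $g\in Mp+Bp$ and
$$g-\Gamma^{-1}(z-p)=r+A(\mathrm{Id}-\Pi)h+(\mathrm{Id}-\Pi)A\Pi h.$$
The first term has $\Gamma$-norm at most $\frac12\|h\|_{\Gamma^{-1}}$. Since $\gamma\gamma_i\beta^2\le1/16$ for $i\le k$, each of the other two has $\Gamma$-norm at most $\frac14\|h\|_{\Gamma^{-1}}$. So the pair is admissible. As $\ln(1+16\gamma^2\beta^2)\le4\omega$, the right-hand side of (3.3) is at most $n+2k\omega$, and Lemma 3.1 applies.

At a rejection, the rank-one update lowers $\|A'-X\|_F^2$ by $\|r\|^2/\|\Pi h\|^2>1/(4\gamma^2)$. The projection does not increase this quantity, because $A'\in\mathcal X$. Hence there are at most $4\gamma^2\beta_k^2\le4n$ rejections in the whole run. Each pass through (a)–(c) uses at most three evaluations, and $3(J+4n)$ does not exceed the stated bound. ∎

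## 4. Lower Complexity Bounds

The lower bounds hold already for $M=0$. Let $V_k=\{y\in\mathbb R^n:y_j=0\text{ for }j>k\}$. We call $G:\mathbb R^n\to\mathbb R^n$ an *$n$-chain with constant $\Lambda$* if

- **(C1)** $G$ is $1/(50n)$-strongly monotone and has a zero $y^*\in[20,30]^n$;
- **(C2)** $G(V_{k-1})\subseteq V_k$ for $k=1,\dots,n$;
- **(C3)** $\|Gy-Gy'\|_1\le\Lambda\|y-y'\|$ for all $y,y'$.

The next lemma uses the resisting oracle of Nemirovsky and Yudin, as in [8, 16]. The hidden directions are chosen so that each of their coordinates respects the corresponding Lipschitz constant.

**Lemma 4.1.** *Let $N\ge1$ be an integer with $3N\le d$, and put $n=2N$. Suppose that there is an $n$-chain with constant $\Lambda>0$ and that*
$$t\beta_{3N}\ge2738\,n\Lambda.\tag{4.1}$$
*Then $\mathcal C>N$. If the chain is affine, then also $\mathcal C_{\rm aff}>N$.*

*Proof.* Choose orthonormal bases of the $\mathcal H_i$, and identify $\mathcal H$ with $\mathbb R^d$ so that $\nu_j=\mu_i/\sqrt{d_i}$ whenever the $j$-th coordinate belongs to $\mathcal H_i$.

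*Choice of directions.* Every subspace $W$ of codimension at most $3N$ contains a unit vector $u$ with
$$|u(j)|\le\nu_j/\beta_{3N},\qquad j=1,\dots,d.\tag{4.2}$$
Indeed, let $z$ be an extreme point of $W\cap\prod_j[-\nu_j,\nu_j]$. If more than $3N$ coordinates satisfied $|z(j)|<\nu_j$, some nonzero vector of $W$ would be supported on them, and $z$ would not be extreme. Thus $\|z\|\ge\beta_{3N}>0$, and $u=z/\|z\|$ satisfies (4.2).

*The instance.* Put $b=37\sqrt n/R$ and $a=2\varepsilon b$, so that $ab=2738\,n/t$. Let $U$ be a matrix with orthonormal columns $u_1,\dots,u_n$ satisfying (4.2), and set
$$Bx=a\,UG(b\,U^Tx).$$
This operator is monotone and vanishes at $Uy^*/b$, which has norm less than $R$. By (C3), (4.2) and (4.1), its $j$-th coordinate is Lipschitz continuous with constant $ab\Lambda\nu_j/\beta_{3N}\le\nu_j$. Hence $B_i$ is $\mu_i$-Lipschitz continuous.

*The answers.* Consider a method that evaluates $B$ at $x_1,\dots,x_N$ and returns $x_{N+1}$. For $k\le N$, once $x_k$ is known, choose $u_k$ satisfying (4.2) and orthogonal to $x_1,\dots,x_k,u_1,\dots,u_{k-1}$. Once $x_{N+1}$ is known, choose the remaining columns successively in the same way, orthogonal to $x_1,\dots,x_{N+1}$ and to the earlier columns. At most $3N$ orthogonality conditions are imposed each time.

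Then $U^Tx_k\in V_{k-1}$. By (C2), the value $Bx_k$ depends only on $u_1,\dots,u_k$. So it can be supplied before the later columns are chosen, and all answers agree with the final operator.

*The gap.* The point $y=bU^Tx_{N+1}$ lies in $V_N$, so $\|y-y^*\|\ge20\sqrt N\ge14\sqrt n$. Let $v$ be the point of the segment $[y^*,y]$ at distance $7\sqrt n$ from $y^*$. Then $\|v\|\le37\sqrt n$, and $y-v=\theta(v-y^*)$ with $\theta\ge1$. By (C1), $\langle Gv\,|\,y-v\rangle\ge49/50$. The point $u=Uv/b$ has norm at most $R$, and therefore
$$\operatorname{Gap}(x_{N+1})\ge\langle Bu\,|\,x_{N+1}-u\rangle=\frac ab\langle Gv\,|\,y-v\rangle>\varepsilon.\qquad∎$$

The usual affine chain is
$$(Gy)_k=\Big(1+\frac1{50n}\Big)y_k-y_{k-1},\qquad y_0:=25.\tag{4.3}$$
Its zero has coordinates $25(1+1/(50n))^{-k}\in[24,25]$, and it is an $n$-chain with constant $3\sqrt n$. The factor $\sqrt n$ arises because all its links act at once. A nonlinear chain can avoid this factor.

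**Proposition 4.1.** *For every $n\ge2$ there is an $n$-chain with constant $6\ln n$.*

We distribute a unit mass over the $n$ positions and regularize it by an entropy. The entropy at a position is weighted by the mass lying further on. It therefore smooths the bulk of the distribution but nearly vanishes at its front, which is what (C2) requires. Monotonicity is retained because the added term is the derivative, on the diagonal, of an antisymmetric convex-concave function, as in the representation of Krauss [12]. We verify everything directly.

*Proof.* Put $\tau=n^{-2}$, $\ell=2\ln n\ge1$ and $\varphi(s)=s-s\ln s$. On
$$\Delta=\Big\{q\in\mathbb R^n:\ q_j\ge\tau\text{ for all }j,\ \sum_jq_j=1\Big\}$$
define
$$T_k(q)=\frac kn+\sum_{j\le k}q_j+\frac1\ell\Big(\sum_{j<k}\varphi(q_j)+(\ln q_k)\sum_{j>k}q_j\Big),\qquad k=1,\dots,n.\tag{4.4}$$
Since $-\ell\le\ln q_k\le0$, $\varphi(q_j)\ge0$ and $\sum_j\varphi(q_j)\le1+\ln n$, we have
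$$-1\le T_k(q)\le4.\tag{4.5}$$

*Step 1: monotonicity of $T$.* Let $q,r\in\Delta$, and put $\delta=q-r$, $s=q+r$ and $S_j=\sum_{k\ge j}s_k$. As $\sum_j\delta_j=0$, the second term of (4.4) contributes $\frac12\|\delta\|^2$ to $\langle Tq-Tr\,|\,\delta\rangle$.

The bracket in (4.4) contributes, for each pair $j<k$,
$$\big(\varphi(q_j)-\varphi(r_j)\big)\delta_k+(q_k\ln q_j-r_k\ln r_j)\delta_j=q_k\,\eta(r_j,q_j)+r_k\,\eta(q_j,r_j),$$
where $\eta(x,x')=x\ln(x/x')-x+x'$. Taylor's formula gives $\eta(x,x')\ge(x-x')^2/(2(x+x'))$. Summing over the pairs, we obtain
$$\langle Tq-Tr\,|\,\delta\rangle\ge\sum_jw_j\delta_j^2,\qquad w_j:=\frac12+\frac{S_j-s_j}{2\ell s_j}\ge\frac{S_j}{2\ell s_j}.\tag{4.6}$$
For $j<n$ we have $s_j/S_j\le\ln(S_j/S_{j+1})$. Since $S_1=2$ and $S_n\ge2\tau$, it follows that
$$\sum_j\frac1{w_j}\le2\ell\Big(1+\ln\frac{S_1}{S_n}\Big)\le2\ell(1+\ell)\le4\ell^2.\tag{4.7}$$

*Step 2: the operator.* The map $T$ is continuous and strongly monotone on the compact convex set $\Delta$. So for each $y\in\mathbb R^n$ there is a unique $q=q(y)\in\Delta$ with
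$$\langle Tq+y\,|\,r-q\rangle\ge0\qquad\text{for all }r\in\Delta.$$
Equivalently, there is $\lambda\in\mathbb R$ such that
$$T_j(q)+y_j\ge\lambda\ \text{ for all }j,\qquad\text{with equality if }q_j>\tau.\tag{4.8}$$
Define
$$(Fy)_j=\tau-q_j(y),\qquad\sigma=\frac{1-1/n}{25n}\in\Big[\frac1{50n},\frac1{25n}\Big],\qquad G=\sigma\,\mathrm{Id}+F.$$

*Step 3: property (C3).* Let $q=q(y)$ and $r=q(y')$. Adding the two variational inequalities and using (4.6), we find
$$E:=\langle Fy-Fy'\,|\,y-y'\rangle\ge\sum_jw_j\delta_j^2\ge\tfrac12\|\delta\|^2.\tag{4.9}$$
Thus $F$ is monotone. Since $E\le\|\delta\|\|y-y'\|$, we also get $\|\delta\|\le2\|y-y'\|$ and $E\le2\|y-y'\|^2$. The Cauchy–Schwarz inequality and (4.7) yield
$$\|Fy-Fy'\|_1^2\le\Big(\sum_j\frac1{w_j}\Big)E\le8\ell^2\|y-y'\|^2.$$
Hence (C3) holds with $\sqrt8\,\ell+\sigma\sqrt n\le6\ln n$.

*Step 4: property (C2).* Let $y\in V_{k-1}$ and $q=q(y)$. Let $i$ be the largest index with $q_i>\tau$; it exists because $n\tau<1$. Suppose that $i>k$. Then $y_{i-1}=y_i=0$, and (4.8) gives $T_i(q)\le T_{i-1}(q)$. However, $\sum_{j>i}q_j=(n-i)\tau$, and so
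$$\begin{aligned}
T_i(q)-T_{i-1}(q)&=\frac1n+q_i+\frac1\ell\Big(\varphi(q_{i-1})-(\ln q_{i-1})\sum_{j\ge i}q_j+(n-i)\tau\ln q_i\Big)\\
&\ge\frac1n+q_i-(n-i)\tau>0.
\end{aligned}$$
This contradiction shows that $i\le k$. Therefore $Fy\in V_k$ and $Gy\in V_k$.

*Step 5: property (C1).* The operator $G$ is continuous and $\sigma$-strongly monotone, so it has a zero $y^*$. With $q=q(y^*)$ we have $y_j^*=(q_j-\tau)/\sigma$. The mean of these coordinates is $(1-1/n)/(n\sigma)=25$.

Let $y_i^*$ be the largest coordinate. Then $q_i>\tau$, and (4.8) and (4.5) give
$$y_i^*-y_j^*\le T_j(q)-T_i(q)\le5\qquad\text{for all }j.$$
Hence $y^*\in[20,30]^n$. ∎

**Theorem 4.1.** *For all constants $\mu_i$, dimensions $d_i$ and $R,\varepsilon>0$, we have, with $c=10^{-5}$,*
$$\mathcal C\ge\frac{cK}{\ln(e+K)}-1\qquad\text{and}\qquad\mathcal C_{\rm aff}\ge cK_{\rm aff}-1.$$

*Proof.* Put $N=\lfloor cK/\ln(e+K)\rfloor$. We may assume that $N\ge1$. Since $K\le d$, we have $3N\le d$. By the definition of $K$,
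$$t\beta_{3N}\ge K-3N\ge(10^5-3)N\ln(e+K)\ge2738\cdot2N\cdot6\ln(2N).$$
Lemma 4.1 and Proposition 4.1 give $\mathcal C>N$.

For the second bound, put $N=\lfloor cK_{\rm aff}\rfloor$ and assume again that $N\ge1$. Then $3N\le d$ and
$$t\beta_{3N}\ge(K_{\rm aff}-3N)^{3/2}\ge(10^5-3)^{3/2}N^{3/2}\ge2738\cdot2N\cdot3\sqrt{2N}.$$
Apply Lemma 4.1 to the chain (4.3). ∎

Theorems 3.1, 3.2 and 4.1 together prove (1.3) and (1.4).

## 5. Applications

### 5.1. Equal constants and bounded Frobenius norm

**Corollary 5.1.** *Let all $d_i=1$ and $\mu_i=\beta/\sqrt m$, and suppose that $m\ge2\beta t$. Then, as $\beta t\to\infty$,*
$$\mathcal C=\Omega\Big(\frac{\beta t}{\ln(\beta t)}\Big),\qquad\mathcal C=O(\beta t),\qquad\mathcal C_{\rm aff}=\Theta\big((\beta t)^{2/3}\big).$$

*Proof.* For $k\le m/2$ we have $\beta_k\ge\beta/\sqrt2$. Hence $K=\Theta(\beta t)$ and $K_{\rm aff}=\Theta((\beta t)^{2/3})$. Apply Theorems 3.1 and 4.1, and Theorem 3.2 with $k=0$. ∎

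Thus, in this regime, the constant $\beta$ used in [3] gives the right number of evaluations up to one logarithm, even for scalar unknowns. The hard operators have $\|\nabla B\|_F\le\beta$ almost everywhere. Consequently, no deterministic method extends the $\varepsilon^{-2/3}$ bound to all monotone operators whose Jacobians are bounded in Frobenius norm.

**Remark 5.1.** A bound on the nuclear norm does not help either. Let $Z=\nabla F(y)$ at a point of differentiability, and let $W=\operatorname{diag}(w_j)$ be given by (4.6) with $q=r=q(y)$. Letting $y'\to y$ in (4.9) gives $\|W^{1/2}Zh\|^2\le\langle Zh\,|\,h\rangle$ for all $h$. Hence $\|W^{1/2}ZW^{1/2}\|\le1$, and the nuclear norm of $Z$ is at most $\operatorname{tr}W^{-1}\le4\ell^2$.

The operator $B$ built in Lemma 4.1 therefore has Jacobians of nuclear norm $O(n\ln^2n/t)$. In sufficiently large dimension, monotone Lipschitz operators with Jacobians of nuclear norm at most $\kappa$ require $\Omega(\kappa t/\ln^2(\kappa t))$ evaluations as $\kappa t\to\infty$.

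### 5.2. Decaying constants

**Corollary 5.2.** *Let all $d_i=1$ and $\mu_i=i^{-a}$ with $a>1/2$. Suppose that $t\ge2$ and $m\ge t^{2/(2a+1)}$. Then, with constants depending only on $a$ and for sufficiently large $t$,*
$$\frac{t^{2/(2a+1)}}{\ln t}\lesssim\mathcal C\lesssim t^{2/(2a+1)},\qquad t^{1/(a+1)}\lesssim\mathcal C_{\rm aff}\lesssim t^{1/(a+1)}\ln t.$$

*Proof.* We have $\beta_k\lesssim(k+1)^{1/2-a}$ for all $k$, and the reverse estimate holds for $k\le m/2$. It follows that $K\asymp t^{2/(2a+1)}$ and $K_{\rm aff}\asymp t^{1/(a+1)}$. Moreover,
$$\sum_i\ln\big(1+t^2i^{-2a}/n\big)\le\int_0^\infty\ln\big(1+t^2s^{-2a}/n\big)\,ds\lesssim(t^2/n)^{1/(2a)},$$
so $D\lesssim t^{2/(2a+1)}$. Now use (1.3) and (1.4). ∎

### 5.3. Saddle problems and strongly monotone systems

Let $\Psi$ be a differentiable convex-concave function on $\mathcal H_1\times\mathcal H_2$. Suppose that $B=(\nabla_1\Psi,-\nabla_2\Psi)$ satisfies the assumptions of Problem 1.1 with $M=0$. By (1.2),
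$$D\le1+\mu_1t+d_2\ln(1+\mu_2^2t^2).$$
So the second block adds only its dimension times a logarithm to the cost of the first. Convexity and concavity give
$$\Psi(\hat x_1,u_2)-\Psi(u_1,\hat x_2)\le\Phi(\alpha)\le\varepsilon\qquad\text{whenever }\|u\|\le R.$$

If, in Problem 1.1, $M+B$ is $\sigma$-strongly monotone, choose $\varepsilon=\sigma R^2/4$. Then
$$\sigma\|\hat x-\bar x\|^2\le\sum_j\alpha_j\langle g_j\,|\,p_j-\bar x\rangle\le\sigma R^2/4.$$
Restarting with center $\hat x$ therefore halves the distance bound every $8D$ evaluations, where $D$ is computed with $t=4/\sigma$.

**Remark 5.2.** The results have three limitations.

- They count evaluations of $B$ and do not charge for computing centroids.
- The lower bounds concern deterministic methods, and logarithmic factors separate them from the upper bounds.
- The nonlinear chain is a general monotone operator. We do not know whether the lower bound in (1.3) remains valid for operators arising from convex-concave functions.
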